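# Supermodular Polynomials in Robust Optimization: Degree Thresholds for Linear and Semidefinite Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers the robust constraint that a polynomial in $n$ uncertain parameters stay below a budget on a hypercube. Iancu, Sharma and Sviridenko used supermodularity to replace this constraint with a compact linear program when all nonlinear coefficients are nonnegative. We ask how far their result extends to general supermodular polynomials of degree $d$. We work in the standard model of safe counterparts, in which a single system, depending only on $n$ and $d$, must be valid for every polynomial.

For linear counterparts, the known cubic case turns out to be the last. For each fixed $d\ge4$, an exact counterpart needs size $\exp(\Omega(n^{(d-3)/(d+1)}))$, and so does one whose error is a constant multiple of the range of the polynomial.

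For semidefinite counterparts with such bounded error, the threshold is one degree higher. Polynomial size suffices for $d=4$, by an inequality of Grothendieck type, and fails for $d\ge5$. Whether quartics have an *exact* semidefinite counterpart of polynomial size remains open.

## 1 Introduction

A robust model is usually solved by replacing each semi-infinite constraint with a finite system of linear or matrix inequalities that implies it (Ben-Tal et al. [2009]). It is therefore useful to know which structural properties of a cost allow this system to be small without being conservative. The following example motivates our results.

**Problem 1.** *A retailer chooses order commitments and ordering rules before observing $n$ demands, each known to lie in an interval. Her total cost is a polynomial of degree at most $d$ in the demands, with coefficients determined by her decisions. The cost is convex and supermodular in the demands, although its monomials may have either sign. She seeks a small system of constraints on the coefficients which expresses that the worst-case cost is within budget, and which can be embedded in her planning problem.*

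Iancu et al. [2012] showed that, in a sum of convex and supermodular costs, every term can be replaced by an affine majorant without raising the worst case. Their Corollary 1 deduces a linear program of size $O(n^d)$ for maximizing, over $[0,1]^n$, a polynomial whose nonlinear coefficients are nonnegative. Since every supermodular function on the vertices of the cube can be maximized in polynomial time (Grötschel et al. [1981]), one may hope to assume only that the total cost is supermodular.

For cubics this hope is justified, because a supermodular cubic splits into supermodular functions of three variables (Billionnet and Minoux [1985]). Whenever a splitting into small pieces exists, a local linear program is exact (see also Thapper and Živný [2012]).

The closest negative result is due to Živný et al. [2009]. They found supermodular quartics that cannot be reduced to supermodular quadratics with auxiliary variables. This excludes reductions to minimum cut by gadgets, but not other linear or semidefinite programs. Recognizing supermodular quartics is also coNP-complete (Gallo and Simeone [1989]), and Deza and Hall [2025] study sum-of-squares certificates for that property.

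In another direction, Rothvoß [2013] proved that some matroid polytopes have no small linear formulation, and the preprint arXiv:2612.35578 gives explicit examples. Those results concern individual rank functions. To our knowledge, they do not determine the degree at which compact formulations cease to exist.

Our contributions, all in the model of Definition 1 below, are as follows.

- We show that linear counterparts of polynomial size exist precisely when $d\le3$. This holds whether one asks for exactness or only for bounded relative error. For quartics, the size must be $\exp(\Omega(n^{1/5}))$, and a counterpart of polynomial size errs by $n^{1/2-o(1)}$ times the range.

- We prove that a semidefinite counterpart of size $O(n^3)$ has bounded relative error on all supermodular quartics. The main step rounds many different moment matrices against one common baseline.

- We show that no semidefinite counterpart of polynomial size has bounded relative error on supermodular quintics. In particular, none is exact.

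For arbitrary polynomials, the familiar pattern is that linear programs handle degree one, Grothendieck's inequality handles degree two, and parity constraints defeat semidefinite programs at degree three. Supermodularity moves this pattern up by two degrees.

Section 2 defines the model. Sections 3 and 4 treat linear and semidefinite counterparts, and apply the results to Problem 1. Section 5 concludes. The Appendix states the cited tools and contains two routine proofs.

### 1.1 Notation

We scale the uncertainty set to $\mathcal H=[-1,1]^n$. Let $\mathcal P_{n,d}$ be the space of multilinear polynomials of degree at most $d$, and write $x^S=\prod_{i\in S}x_i$. A multilinear polynomial attains its extrema over $\mathcal H$ at vertices. We denote them by $\max p$ and $\min p$, and put $\operatorname{osc}(p)=\max p-\min p$.

With $\partial_{ij}=\partial^2/\partial x_i\partial x_j$, a multilinear $p$ is supermodular if and only if $\partial_{ij}p\ge0$ on $\mathcal H$ for all $i<j$. The nonnegative rank and the positive semidefinite rank of a matrix are denoted by $\operatorname{rk}_+$ and $\operatorname{rk}_{\rm psd}$ (see Section 6.1). The entrywise product of matrices is $\circ$, and $J$ is the all-ones matrix.

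## 2 Problem Statement

In Problem 1 the coefficients depend on decisions that have yet to be made. We therefore look for one system that serves all coefficient vectors.

**Definition 1.** A *counterpart* for degree $d$ is a set $C\subseteq\mathcal P_{n,d}$ whose members are all nonpositive on $\mathcal H$.

1. It is *linear of size $s$* if it is a projection of a set defined by $s$ linear inequalities and any number of linear equations.
2. It is *semidefinite of size $s$* if the same holds with one linear matrix inequality of order $s$ in place of the inequalities.
3. It has *error* $\alpha\ge0$ if, for every supermodular $p\in\mathcal P_{n,d}$,
$$p-t\in C\quad\text{for some }t\le\max p+\alpha\operatorname{osc}(p).$$
It is *exact* if it has error $0$.

The program in Corollary 1 of Iancu et al. [2012] defines a linear counterpart, since its constraints are linear in the coefficients and remain safe for any signs. The Sherali–Adams and sum-of-squares hierarchies also define counterparts.

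The definition is the dual form of the relaxation model of Chan et al. [2016] and Lee et al. [2015]. It does not cover programs tailored to a single polynomial, and lower bounds in this model do not assert computational hardness.

Listing all vertices gives an exact counterpart of size $2^n$. We address two questions.

**Problem 2.** *For which fixed $d$ are there linear counterparts of size polynomial in $n$ that are exact, or whose error is bounded independently of $n$?*

**Problem 3.** *For which fixed $d$ are there semidefinite counterparts of size polynomial in $n$ whose error is bounded independently of $n$?*

Both lower bounds start from the factorization argument of Yannakakis [1991] and Gouveia et al. [2013].

**Lemma 1.** *Let $C$ have size $s$ and error $\alpha$. Consider any family of supermodular $p\in\mathcal P_{n,d}$, with numbers $u_p\ge\max p+\alpha\operatorname{osc}(p)$. Let $M(p,x)=u_p-p(x)$ for $x\in\{\pm1\}^n$. Then $\operatorname{rk}_+M\le s+2$ if $C$ is linear, and $\operatorname{rk}_{\rm psd}M\le s+2$ if $C$ is semidefinite.*

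*Proof.* See Section 6.2. □

## 3 Discussion of Problem 2

We first record the known positive answer. Let $C_k$ consist of those $f\in\mathcal P_{n,d}$ for which $-f$, on the vertices, is a sum of nonnegative functions of $k$ variables each. This is a linear counterpart of size $2^k\binom nk$.

**Proposition 1.** *If $p$ is a sum of supermodular functions of at most $k$ variables each, then $p-\max p\in C_k$. In particular, $C_3$ is exact for $d\le3$.*

The proof is recalled in Section 6.2. Our first main result shows that no linear counterpart of polynomial size goes further.

**Theorem 1.** *For each $d\ge4$ there is $c_d>0$ with the following property. For all $n\ge d$ and $\alpha\ge0$, a linear counterpart for degree $d$ with size $s$ and error $\alpha$ satisfies*
$$s+3\ \ge\ \frac1{8n^d}\exp\left[c_d\left(\frac{n^{(d-3)/2}}{1+\alpha}\right)^{2/(d+1)}\right].$$
*Thus bounded error requires $s\ge\exp(\Omega(n^{(d-3)/(d+1)}))$, and polynomial size requires $\alpha=\Omega\big(n^{(d-3)/2}/(\log n)^{(d+1)/2}\big)$.*

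Before giving the proof, we explain the term $d-3$. A form of degree $d$ with random signs has about $n^d$ monomials. Cancellation keeps all its second derivatives of order $n^{(d-1)/2}$. It can therefore be made supermodular by adding a quadratic of total weight $n^{(d+3)/2}$. Once $d>3$, this correction is much smaller than the number of monomials, and a small linear system cannot certify the cancellation.

### 3.1 Proof of Theorem 1

Let $N=\binom nd$. For a sign vector $g=(g_S)_{|S|=d}$, define
$$R_g(x)=\sum_{|S|=d}g_Sx^S,\qquad L=2n^{(d-1)/2},\qquad B_0=n^{(d+3)/2}.$$
Throughout this subsection, $g$ and $x$ are independent uniform sign vectors. Let $\mathcal G$ be the set of $g$ such that $|\partial_{ij}R_g|\le L$ on $\mathcal H$ for all $i<j$.

**Lemma 2.** *We have $\mathbb P(\mathcal G)\ge1/2$. For $g\in\mathcal G$, the polynomial $p_g=R_g+L\sum_{i<j}x_ix_j$ is supermodular. Moreover, $|R_g|\le B_0$ and $|p_g|\le2B_0$ on $\mathcal H$.*

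*Proof.* At a fixed vertex, $\partial_{ij}R_g$ is a sum of $\binom{n-2}{d-2}\le n^{d-2}/2$ independent signs. By Hoeffding's inequality, it exceeds $L$ in absolute value with probability at most $2e^{-4n}$. The union bound over pairs and vertices is at most $n^22^ne^{-4n}\le1/2$.

Supermodularity of $p_g$ is immediate. The two bounds follow from $\binom n2L\le B_0$ and the identity $\sum_{i<j}x_ix_j\partial_{ij}R_g=\binom d2R_g$. □

The next lemma says that $R_g(x)$ has a small average on every large product set.

**Lemma 3.** *Let $K\ge2$. Suppose $X\subseteq\{\pm1\}^n$ and $Y\subseteq\{\pm1\}^N$ both have probability at least $e^{-K}$. Then*
$$\big|\mathbb E[R_g(x)\mid x\in X,\ g\in Y]\big|\le e^2K^{(d+1)/2}.$$

*Proof.* The expectation equals $\langle a,b\rangle$, where $a_S=\mathbb E[x^S\mid X]$ and $b_S=\mathbb E[g_S\mid Y]$. Put $f=\sum_{|S|=d}a_Sx^S$. Hölder's inequality and Theorem 4 give
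$$\|a\|_2^2=\mathbb E[f\mid X]\le\mathbb P(X)^{-1/K}\|f\|_K\le eK^{d/2}\|a\|_2.$$
Hence $\|a\|_2\le eK^{d/2}$. The same argument in degree one gives $\|b\|_2\le eK^{1/2}$. The Cauchy–Schwarz inequality completes the proof. □

We combine the lemmas through the hyperplane separation method (see Rothvoß [2017], who credits it to Fiorini).

*Proof of Theorem 1.* Let $B=(3+4\alpha)B_0$, and consider the matrix
$$M(g,x)=B-R_g(x)=\big[(2+4\alpha)B_0-p_g(x)\big]+\Big[B_0+L\sum_{i<j}x_ix_j\Big],\qquad g\in\mathcal G.$$
Lemmas 1 and 2 apply to the first bracket. The second is nonnegative and independent of $g$. Thus $\operatorname{rk}_+M\le s+3$, and $0\le M\le2B$.

Set $\delta=N/(2B)$, and define $K$ by $e^2K^{(d+1)/2}=\delta$. Since $N\ge(n/d)^d$, it suffices to prove
$$s+3\ge e^K/(8n^d).\tag{1}$$
This is trivial for $K<2$. Assume $K\ge2$, which implies $B\le N$.

Let $W(g,x)=-R_g(x)-\delta$. For each fixed $g$, the function $R_g$ has mean $0$ and second moment $N$. Therefore
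$$\mathbb E[\mathbf 1_{\mathcal G}WM]=\mathbb P(\mathcal G)(N-\delta B)\ge N/4.\tag{2}$$

On the other hand, every product set $Y\times X$ with $Y\subseteq\mathcal G$ satisfies
$$\mathbb E[W\mathbf 1_{Y\times X}]\le Be^{-K}.\tag{3}$$
Indeed, if both factors have probability at least $e^{-K}$, the left side is nonpositive by Lemma 3. Otherwise the product has probability below $e^{-K}$, and $W\le B$ on it.

Each nonnegative rank-one summand of $M$ has entries at most $2B$. It can thus be written as $2B\,u(g)v(x)$, where $u$ and $v$ take values in $[0,1]$. Integrating (3) over the level sets of $u$ and $v$ shows that this summand contributes at most $2B^2e^{-K}$ to (2). Consequently,
$$s+3\ge\frac{Ne^K}{8B^2}\ge\frac{e^K}{8N},$$
which proves (1). □

### 3.2 Application to Problem 1

The costs in Problem 1 are convex, whereas our examples are multilinear. This makes no difference. Call a system of constraints on arbitrary polynomials of degree at most $d$ *lossless* if it has two properties:

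- every polynomial it accepts is nonpositive on the vertices;
- it accepts every polynomial that is convex, supermodular and nonpositive on $\mathcal H$.

**Corollary 1.** *Lossless linear systems of size $O(n^3)$ exist for $d\le3$. For fixed $d\ge4$, they need size $\exp(\Omega(n^{(d-3)/(d+1)}))$.*

*Proof.* Reduction modulo the relations $x_i^2=1$ is a linear map onto $\mathcal P_{n,d}$ that preserves values at vertices. For $d\le3$, the preimage of $C_3$ is lossless.

Conversely, the image of a lossless system is a counterpart of the same size. For supermodular $p\in\mathcal P_{n,d}$ and large $\lambda$, the polynomial
$$p-\max p+\lambda\sum_i(x_i^2-1)$$
is convex, supermodular and nonpositive on $\mathcal H$. It reduces to $p-\max p$, so the counterpart is exact and Theorem 1 applies. □

Nor can the hypothesis of Iancu et al. [2012] be restored by regrouping the cost into small pieces. The counterpart $C_k$ has size at most $(2n)^k$. By Theorem 1 and Proposition 1, there is $c>0$ such that, for large $n$, some supermodular quartic is not a sum of supermodular functions of at most $cn^{1/5}/\log n$ variables each.

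## 4 Discussion of Problem 3

Let $C_{\rm sos}$ consist of those $f\in\mathcal P_{n,4}$ for which $-f$ agrees on the vertices with a sum of squares of polynomials of degree at most three. It is a semidefinite counterpart of size $\sum_{k\le3}\binom nk=O(n^3)$. The following two theorems answer Problem 3.

**Theorem 2.** *For every $n$, the counterpart $C_{\rm sos}$ for degree four has error $2304$.*

**Theorem 3.** *Fix $d\ge5$ and $\alpha\ge0$. Semidefinite counterparts for degree $d$ with error $\alpha$ have size $n^{\omega(1)}$.*

We have not optimized the constant in Theorem 2. By Theorem 1, achieving any constant with a linear counterpart requires size $\exp(\Omega(n^{1/5}))$.

Both results come from the second derivatives. For a supermodular quartic, these are quadratics that are nonnegative on the cube. Grothendieck's inequality would control each through its own maximum, but we only have a bound on the maximum of their sum. We will therefore compare all of them with a single distribution. For a quintic, the second derivatives are cubics, and we will place a hard parity problem inside every one of them.

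### 4.1 Proof of Theorem 2

Say that a symmetric matrix $B$ *dominates* $A$ if $-B\preceq A\preceq B$. Domination is preserved by entrywise products, by the Schur product theorem and the identity
$$B\circ B'\pm A\circ A'=\tfrac12\big[(B+A)\circ(B'\pm A')+(B-A)\circ(B'\mp A')\big].$$

The next lemma follows the idea of Krivine [1979] of inverting a Gaussian rounding in advance. The rounding uses cosines with a random phase, as in Rahimi and Recht [2007]. The feature we need is that $U$ does not depend on $\Delta$.

**Lemma 4.** *Let $\Gamma\succeq0$ be indexed by $\{0,\dots,n\}$ and have unit diagonal. There is a matrix $U$ with the following property. For every $\Delta$ dominated by $\Gamma$, some random $x\in\{\pm1\}^n$ satisfies, with $x_0=1$,*
$$\mathbb E[x_kx_l]=\frac{3U_{kl}+\Delta_{kl}}{14},\qquad0\le k<l\le n.$$

*Proof.* All entries of $\Gamma$ and $\Delta$ lie in $[-1,1]$. Define
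$$V=\sum_{r\ge1}(\Gamma/3)^{\circ r},\qquad U_{kl}=\frac1{1-V_{kl}},\qquad A=(\Delta/3)\circ(J-V).$$
Then $V\succeq0$ and $V_{kk}=1/2$. All entries of $V$ and $A$ lie in $[-1/2,1/2]$.

Since $J+V$ dominates $J-V$, the matrix $(\Gamma/3)\circ(J+V)=V$ dominates $A$. Hence $V^{\circ r}$ dominates $(-A)^{\circ r}$ for every $r\ge1$. Define $\Lambda$ by
$$\Lambda_{kl}=\log\big(U_{kl}+\Delta_{kl}/3\big)=\log\frac{1+A_{kl}}{1-V_{kl}}.$$
Expanding the logarithm gives
$$\Lambda=\sum_{r\ge1}\frac{V^{\circ r}-(-A)^{\circ r}}r\succeq0.$$
Also $\Lambda_{kk}\le\log(7/3)$. Raise every diagonal entry to $\log(7/3)$, and let $\xi$ be a centered Gaussian vector with the resulting covariance matrix.

Take $\theta$ uniform on $[0,2\pi]$ and independent of $\xi$, and put $y_k=\cos(\xi_k+\theta)$. For $k\ne l$,
$$\mathbb E[y_ky_l]=\tfrac12\mathbb E\cos(\xi_k-\xi_l)=\tfrac12\cdot\tfrac37\,e^{\Lambda_{kl}}=\frac{3U_{kl}+\Delta_{kl}}{14}.$$
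Given $y$, draw independent signs $\sigma_k$ with means $y_k$, and set $x_k=\sigma_0\sigma_k$. □

Supermodularity enters through the following decomposition.

**Lemma 5.** *Every supermodular $p\in\mathcal P_{n,4}$ can be written as*
$$p=\ell+\sum_{i<j}x_ix_jq_{ij},$$
*where $\ell$ is affine and $q_{ij}\in\mathcal P_{n,2}$. On $\mathcal H$, we have $q_{ij}\ge0$ and $\sum_{i<j}q_{ij}\le144\operatorname{osc}(p)$.*

*Proof.* Taylor's formula at the origin gives the decomposition, with
$$q_{ij}(x)=\int_0^12(1-t)\,(\partial_{ij}p)(tx)\,dt\ge0.$$

Fix a vertex $x$. Let $G(u,v)$ be the value of $p-(\max p+\min p)/2$ at the point whose coordinates are $u$ where $x_i=1$, and $v$ elsewhere. Then $G$ has degree at most four, and $|G|\le\operatorname{osc}(p)/2$ on $[-1,1]^2$.

Two applications of Markov's inequality (Section 6.1) bound every second partial derivative of $G$ by $16\cdot9\cdot\operatorname{osc}(p)/2=72\operatorname{osc}(p)$. Therefore
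$$\sum_{i<j}(\partial_{ij}p)(tx)=\tfrac12\big[(\partial_u+\partial_v)^2G\big](t,-t)\le144\operatorname{osc}(p).$$
Integration proves the bound at vertices, and multilinearity extends it to $\mathcal H$. □

*Proof of Theorem 2.* Let $\mu=144\operatorname{osc}(p)$. By the duality recalled in Section 6.1, it suffices to show that $\tilde{\mathbb E}p\le\max p+16\mu$ for every pseudo-expectation $\tilde{\mathbb E}$ of order three.

With $x_0=1$, put
$$\Gamma_{kl}=\tilde{\mathbb E}[x_kx_l],\qquad\Delta^{ij}_{kl}=\tilde{\mathbb E}[x_ix_jx_kx_l].$$
For affine $h$, we have $(1\pm x_ix_j)h^2=\frac12[(1\pm x_ix_j)h]^2$ on the vertices. Hence the single matrix $\Gamma$ dominates every $\Delta^{ij}$.

Let $\mathbb E_0$ denote expectation under the distribution that Lemma 4 gives for $\Delta=0$. Write
$$q_{ij}=a_{ij}+\sum_{0\le k<l}Q^{ij}_{kl}x_kx_l,\qquad a_{ij}=q_{ij}(0)\ge0.$$
Now average the inequality $q_{ij}\ge0$ over the distribution that Lemma 4 gives for $-\Delta^{ij}$. This yields
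$$\sum_{k<l}Q^{ij}_{kl}\Delta^{ij}_{kl}\le14\,\mathbb E_0q_{ij}.$$
Since $\tilde{\mathbb E}[x_ix_j]\le1$, we obtain
$$\sum_{i<j}\tilde{\mathbb E}[x_ix_jq_{ij}]\le\sum_{i<j}q_{ij}(0)+14\,\mathbb E_0\sum_{i<j}q_{ij}\le15\mu.$$
Finally, $\tilde{\mathbb E}x\in\mathcal H$, and $|p-\ell|\le\mu$ on $\mathcal H$. Hence $\tilde{\mathbb E}\ell\le\max p+\mu$. Adding the last two bounds proves the theorem. □

### 4.2 Proof of Theorem 3

Let $\mathcal F_{m,\varepsilon}$ be the set of homogeneous multilinear cubics $\varphi$ in $m$ variables such that:

- the absolute values of the coefficients sum to at most $1$;
- $|\varphi|\le\varepsilon$ on $[-1,1]^m$.

These represent weighted systems of parity equations in which every assignment satisfies about half the weight. The following reduction is the main step.

**Lemma 6.** *Suppose there is a semidefinite counterpart for degree $d\ge5$ in $n\ge5m^6$ variables, with size $s$ and error $\alpha$. Let $\varepsilon=1/(210+220\alpha)$. Then the matrix*
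$$\big(\tfrac{19}{20}-\varphi(z)\big),\qquad\varphi\in\mathcal F_{m,\varepsilon},\ z\in\{\pm1\}^m,$$
*has positive semidefinite rank at most $s+O(m^{15})$.*

*Proof.* Write $\varphi(z)=\Phi(z,z,z)$, where $\Phi$ is a symmetric trilinear form with $\sum_{a,b,c}|\Phi_{abc}|\le1$. For sign vectors $u,v,w$, polarization gives
$$|\Phi(u,v,w)|=\frac1{48}\Big|\sum_{\sigma\in\{\pm1\}^3}\sigma_1\sigma_2\sigma_3\,\varphi(\sigma_1u+\sigma_2v+\sigma_3w)\Big|\le\frac{8\cdot27}{48}\varepsilon\le5\varepsilon.\tag{4}$$

*The quintic.* We use five groups of variables, and one copy of $\Phi$ for each of the ten triples $\tau\subset\{1,\dots,5\}$. The indexing is in the spirit of the fractional Cartesian products of Blei [1979].

A *label* $a_r$ for group $r$ assigns a number $a_r(\tau)\in\{1,\dots,m\}$ to each of the six triples containing $r$. There is one variable $x_{r,a_r}$ for each group and label, so $5m^6$ in all. Any remaining variables are unused.

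For $a=(a_1,\dots,a_5)$, let $\Phi_\tau(a)$ be the entry of $\Phi$ with indices $(a_r(\tau))_{r\in\tau}$. Define
$$R(x)=\sum_a\ \prod_\tau\Phi_\tau(a)\ \prod_{r=1}^5x_{r,a_r}.$$
The sum runs over thirty indices, and each occurs in exactly one factor $\Phi_\tau$.

*Its second derivatives.* If variables $i$ and $j$ lie in the same group, then $\partial_{ij}R=0$, and we set $\omega_{ij}=0$. Otherwise, let $\tau_0$ be the triple formed by the other three groups. Differentiation fixes the labels of $i$ and $j$, which involve none of the three indices of $\tau_0$.

Fix all indices except those three. The remaining sum is $\prod_{\tau\ne\tau_0}\Phi_\tau(a)$ times the value of $\Phi$ at three sign vectors. By (4), at every vertex,
$$|\partial_{ij}R|\le\omega_{ij}:=5\varepsilon\sum\ \prod_{\tau\ne\tau_0}|\Phi_\tau(a)|,$$
where the sum is over the choices of the other twenty-seven indices that agree with the labels of $i$ and $j$.

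Summing $\omega_{ij}$ over all labels of the two groups gives at most $5\varepsilon$. There are ten pairs of groups, so $\sum_{i<j}\omega_{ij}\le50\varepsilon$. The same argument without differentiation gives $|R|\le5\varepsilon$. Consequently,
$$p_\varphi=R+\sum_{i<j}\omega_{ij}x_ix_j$$
is supermodular, and $|p_\varphi|\le55\varepsilon$ on $\mathcal H$.

*The factorization.* Put $u_\varphi=\frac12-\sum_{i<j}\omega_{ij}$. By the choice of $\varepsilon$, we have $u_\varphi\ge(55+110\alpha)\varepsilon$, so Lemma 1 applies. It follows that
$$\tfrac12-R(x)=\big[u_\varphi-p_\varphi(x)\big]+\sum_{i<j}\omega_{ij}(1+x_ix_j),$$
as a matrix in $(\varphi,x)$, has positive semidefinite rank at most $s+2+25m^{12}$.

Restrict to the columns given by $x_{r,a_r}=\prod_{\tau\ni r}z_{a_r(\tau)}$, with $z\in\{\pm1\}^m$. There the sum defining $R$ factors over the ten triples, so $R(x)=\varphi(z)^{10}$.

The polynomial $t^{10}-10t+9$ is nonnegative on $\mathbb R$. It is therefore a sum of squares of polynomials of degree at most five. Hence $\varphi^{10}-10\varphi+9$ is a sum of squares of polynomials in $z$ of degree at most $15$, and the corresponding matrix has positive semidefinite rank at most $(m+1)^{15}$. The lemma now follows from
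$$\big(\tfrac12-\varphi^{10}\big)+\big(\varphi^{10}-10\varphi+9\big)=10\big(\tfrac{19}{20}-\varphi\big).\qquad\square$$

*Proof of Theorem 3.* Take $\varepsilon$ as in Lemma 6, and fix an integer $k>30$. Theorem 5 supplies $\varphi_0\in\mathcal F_{m_0,\varepsilon}$ and a pseudo-expectation of order $k$ with $\tilde{\mathbb E}\varphi_0=1$. The function $f=19/20-\varphi_0$ is nonnegative, but $\tilde{\mathbb E}f<0$. So $f$ is not a sum of squares of polynomials of degree at most $k$.

Let $m=\lfloor(n/5)^{1/6}\rfloor$. For every set $S$ of $m_0$ coordinates, $\varphi_0(z_S)$ belongs to $\mathcal F_{m,\varepsilon}$. Thus $(f(z_S))_{S,z}$ is a submatrix of the matrix in Lemma 6. For large $n$, Theorem 6 gives
$$s\ge c_f(m/\log m)^{k/2}-O(m^{15}).$$
Since $k$ is arbitrary, $s=n^{\omega(1)}$. □

Lemma 6 loses only a polynomial amount, so any stronger lower bound for its matrix transfers to quintics. See Kothari and Lin [2026] for recent exponential bounds on constraint satisfaction problems, which we do not use.

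### 4.3 Application to Problem 1

The reduction in Corollary 1 also preserves the size of semidefinite systems. By Theorem 3, Problem 1 therefore has no lossless semidefinite system of polynomial size when $d\ge5$.

For a convex and supermodular quartic cost, the retailer can impose $C_{\rm sos}$ on the multilinear reduction of cost minus budget. This is safe, because a convex cost is largest at a vertex. By Theorem 2, the budget it requires exceeds the true worst case by at most a constant times the spread of the cost over the extreme demand scenarios. The constant does not depend on the number of demands.

## 5 Conclusions

Within the model of safe counterparts, the compact linear program of Iancu et al. [2012] extends to all supermodular cubics and no further. Semidefinite programming gains exactly one more degree when bounded relative error is allowed.

We have not determined whether supermodular quartics have an exact semidefinite counterpart of polynomial size. Theorem 2 shows that a negative answer would have to come from examples with bounded relative error. The optimal exponents in Theorem 1 also remain open.

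## 6 Appendix

### 6.1 Ranks, Moments and Sums of Squares

For a nonnegative matrix $M$, $\operatorname{rk}_+M$ is the least $r$ such that $M(a,b)=\langle u_a,v_b\rangle$ with $u_a,v_b\in\mathbb R^r_+$. The rank $\operatorname{rk}_{\rm psd}M$ is defined in the same way with positive semidefinite matrices of order $r$. Both are subadditive, and $\operatorname{rk}_{\rm psd}\le\operatorname{rk}_+$.

A *pseudo-expectation of order $k$* is a linear functional $\tilde{\mathbb E}$ on functions on the vertices such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}h^2\ge0$ whenever $\deg h\le k$.

The cone of sums of such squares is closed, since the trace of a Gram matrix equals the mean of the function it represents. A function outside the cone is therefore strictly separated from it by a linear functional. Adding a small multiple of the uniform expectation and normalizing makes this functional a pseudo-expectation. Hence $f$ lies in the cone if and only if $\tilde{\mathbb E}f\ge0$ for every $\tilde{\mathbb E}$ of order $k$.

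Markov's inequality states that a univariate polynomial $h$ of degree at most $k$ satisfies $\max_{[-1,1]}|h'|\le k^2\max_{[-1,1]}|h|$. We also use three published theorems.

**Theorem 4** (Bonami's inequality; see Chapter 9 of O'Donnell [2014]). *If $f$ has degree at most $k$ on the uniform sign cube and $K\ge2$, then $\|f\|_K\le(K-1)^{k/2}\|f\|_2$.*

**Theorem 5** (Grigoriev [2001], Schoenebeck [2008]). *For every $\varepsilon>0$ and every $k$, there exist $m_0$, a cubic $\varphi_0\in\mathcal F_{m_0,\varepsilon}$, and a pseudo-expectation of order $k$ with $\tilde{\mathbb E}\varphi_0=1$.*

Here $\varphi_0$ is the average of the signed monomials of a random 3-XOR instance with a sufficiently large constant number of equations per variable.

**Theorem 6** (Theorem 1.8 in Lee et al. [2015]). *Suppose $f:\{\pm1\}^{m_0}\to\mathbb R_+$ is not a sum of squares of polynomials of degree at most $k$. Then there is $c_f>0$ such that the following holds for all $m\ge2m_0$. The matrix $(f(z_S))$, indexed by the $m_0$-subsets $S$ of $\{1,\dots,m\}$ and by $z\in\{\pm1\}^m$, has positive semidefinite rank at least $c_f(m/\log m)^{k/2}$.*

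### 6.2 Technical Results

*Proof of Lemma 1.* Let $F$ be the feasible set, in variables $(f,y)$, that projects onto $C$. Let $A(f,y)$ be its slack vector or slack matrix. For each vertex $x$, the inequality $-f(x)\ge0$ is valid on $F$.

In the linear case, Farkas' lemma gives $c_x\ge0$ and $\lambda_x\ge0$ such that
$$-f(x)=c_x+\langle\lambda_x,A(f,y)\rangle\quad\text{on }F.\tag{5}$$

In the semidefinite case, choose a feasible slack matrix of maximum rank. Its range contains the range of every feasible slack matrix. Impose this containment by linear equations, and compress the matrix inequality to that range. The resulting system is strictly feasible, so conic duality gives (5) with $\lambda_x\succeq0$.

For each $p$, choose $t_p\le u_p$ and $y_p$ with $(p-t_p,y_p)\in F$. Then
$$u_p-p(x)=(u_p-t_p)+c_x+\langle\lambda_x,A(p-t_p,y_p)\rangle$$
is a factorization of size at most $s+2$. □

*Proof of Proposition 1.* By the separation argument of Section 6.1, it suffices to show $\mathcal L(p)\le\max p$ for each linear functional $\mathcal L$ with $\mathcal L(1)=1$ that is nonnegative on all nonnegative functions of $k$ variables. On any $k$ variables, such an $\mathcal L$ is expectation under a probability distribution.

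Let $x^*$ be the comonotone random sign vector with means $\mathcal L(x_i)$. Among distributions with given marginals, the comonotone one maximizes the expectation of every supermodular function (Lovász [1983]). Applying this to each summand of $p$ gives $\mathcal L(p)\le\mathbb E\,p(x^*)\le\max p$.

For a supermodular cubic, use the variables $w_i=(1+x_i)/2$, and denote the nonlinear coefficients by $c_{ij}$ and $c_{ijk}$. Supermodularity gives $c_{ij}\ge\sum_k\max(0,-c_{ijk})$. For each negative $c_{ijk}$, split off the supermodular function
$$|c_{ijk}|\,(w_iw_j+w_iw_k+w_jw_k-w_iw_jw_k).$$
All remaining nonlinear coefficients are nonnegative, so every remaining monomial is supermodular. □

## References

A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.

A. Billionnet and M. Minoux. Maximizing a supermodular pseudoboolean function: a polynomial algorithm for supermodular cubic functions. *Discrete Applied Mathematics*, 12, 1985.

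R. Blei. Fractional Cartesian products of sets. *Annales de l'Institut Fourier*, 29, 1979.

S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63, 2016.

A. Deza and G. Hall. Sum of squares submodularity. arXiv:2510.24550, 2025.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence*. Preprint, arXiv:2612.35578, 2026.

G. Gallo and B. Simeone. On the supermodular knapsack problem. *Mathematical Programming*, 45, 1989.

J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 2013.

D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259, 2001.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1, 1981.

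D. A. Iancu, M. Sharma, and M. Sviridenko. Supermodularity and affine policies in dynamic robust optimization. Manuscript of March 20, 2012. Published in *Operations Research*, 61, 2013.

P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

T. Rothvoß. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming*, 142, 2013.

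T. Rothvoß. The matching polytope has exponential extension complexity. *Journal of the ACM*, 64, 2017.

G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *FOCS*, 2012.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43, 1991.

S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157, 2009.
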